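# A dynamic power price equilibrium with ramping constraints and endogenous volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Troha and Hauser derive the term structure of power prices from an equilibrium of risk-averse producers and consumers, but their strategies are static and their price covariance is an input. We solve a dynamic version in which the whole price process is an output. Demand forecasts and fuel and emission prices are nondegenerate Gaussian martingales, and unserved demand carries a convex penalty. Players with exponential utility dispatch plants under capacity and ramping constraints and trade forward contracts continuously, without position limits. No other security is available. For any convex production costs, any finite horizon and any risk aversions, we prove that an efficient equilibrium exists. Its forward curve is the gradient of a convex function of the demand forecast, and the forward contracts span all demand and fuel risk. Prices are unique among equilibria that are driven by the fundamentals and have nonsingular price covariance. If costs are strongly convex and the penalty has a positive, log-Lipschitz second derivative, there is no other equilibrium, even among those with extraneous noise or degenerate volatility.

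**Key words.** term structure, electricity, ramping constraints, Radner equilibrium, endogenous completeness, risk aversion.

## 1. Introduction

Power prices are usually modeled in one of three ways. Non-structural models prescribe the price dynamics, and structural models derive the spot price from a supply stack. Game theoretic models, beginning with Bessembinder and Lemmon [4], derive prices from the decisions of risk-averse players.

Troha and Hauser [24] brought the physical side of the market into the third approach. Their model has many delivery dates, many players, fuel and emission markets, and ramping constraints. They prove existence and give conditions for uniqueness, under two simplifications. Players plan as if they will never revise their decisions, and the martingale part of the power price is exogenous. The equilibrium therefore explains expected prices but not the risk that the players hedge. Removing these simplifications creates a circularity. The volatility of forward prices determines which risks can be shared, the unshared risks affect the dispatch, and the dispatch determines the volatility.

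The literature on risk-averse power markets obtains welfare theorems by assuming a complete set of Arrow–Debreu securities, see Ralph and Smeers [19], Philpott, Ferris and Wets [18], and Ferris and Philpott [9]. Rodilla et al. [20] obtain efficiency with forward markets under assumptions that include a risk-neutral participant. When risk markets are incomplete, equilibria can be multiple even with two stages [1, 12]. In continuous time, Aïd, Cosso and Pham [2] prove existence and uniqueness for one delivery date and players who minimize expected cost.

Financial economics studies the same circularity for exchange economies. Anderson and Raimondo [3], Hugonnier, Malamud and Trubowitz [15] and Kramkov [17] construct complete equilibria from analyticity and a nondegeneracy condition on exogenous dividends, typically a Jacobian of full rank. Schwarz [22] gives a differential substitute for the rank condition. In a power market the dividend is the endogenous spot price, and with linear costs it can be a step function of demand, whose Jacobian vanishes almost everywhere. These results also do not exclude further equilibria with degenerate volatility. Escauriaza, Schwarz and Xing [8] construct an incomplete equilibrium with one stock and leave its uniqueness open. For quadratic and mean-variance preferences with exogenous payoffs, existence and uniqueness are treated in [5].

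We study the market of [24] with adapted dispatch and continuous, unrestricted trading of forwards by all players. Forecasts are Gaussian, unserved demand is penalized, and the mean-variance criterion is replaced by its recursive version, which is exponential utility. The results hold for any number of players and delivery dates and any risk aversions.

1. For all convex costs, including the linear costs of [24], there is an efficient equilibrium in which forwards span every demand and fuel risk (Theorem 3.7). Its volatility and risk premium are determined by one convex function (Corollary 3.8).
2. Prices and profits are unique among equilibria that are driven by the fundamentals and have nonsingular price covariance (Theorem 3.11).
3. For strongly convex costs and a penalty with positive, log-Lipschitz second derivative, the equilibrium is unique with neither restriction (Theorem 3.15).

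For exactly linear costs we do not rule out equilibria outside the class in item 2. We do show that the forward prices of Theorem 3.7 are the limit of the unique equilibrium prices of nearby strongly convex markets (Proposition 3.16). To our knowledge these are the first results of this kind for a multistage power market in which all players are risk averse and only forwards are traded.

The existence proof rests on a feature of this market: the traded payoff is the shadow price of the quantity that is uncertain. The sensitivity of the forward curve to demand news is therefore the Hessian of a convex function, and its invertibility follows from a scalar maximum principle. The uniqueness proof compares an arbitrary equilibrium with the efficient one in a way that never inverts the unknown volatility.

Several ingredients are borrowed. We aggregate risk tolerances as in Wilson [25] and implement a planner's solution as in Duffie and Huang [6]. Convexity or monotonicity of a single exogenous payoff was used to complete markets in [21, 14]. Descriptions of equilibria by backward equations appear in [8, 16]. Our short-time estimates follow the approach of Kardaras, Xing and Žitković [16], where volatility is exogenous, and of Tevzadze [23].

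Section 2 sets up the model, Section 3 proves existence and then uniqueness, and Section 4 concludes.

## 2. Problem description

Let $P$ and $C$ be finite nonempty sets of producers and consumers. Power is delivered at times $T_1<\dots<T_n=T$, and $T_0=0<T_1$. We call $[T_{j-1},T_j)$ *period $j$*. The interest rate is zero. Information is the augmented filtration $\mathbb F$ of a finite-dimensional Brownian motion $B$ under $\mathbb P$. We write $\mathbb E_t^{\mathbb Q}$ for conditional expectation given $\mathcal F_t$, and omit the superscript for $\mathbb P$.

The exogenous state is $Y=(D,G)$, with generic value $y=(x,g)$. Here $D_j(t)$ is the forecast of demand at $T_j$, and $G$ is a possibly empty vector of fuel and emission forward prices. The value $Y_0$ is given and

$$dY_t=\Sigma(t)\,dB_t. \tag{2.1}$$

Each coordinate of $Y$ expires at a delivery time, and $D_j$ expires at $T_j$. A coordinate is *live* in period $j$ if it expires at $T_j$ or later. The following assumption is in force throughout.

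**Assumption 2.1.** In period $j$, $\Sigma$ is the restriction of a deterministic $C^\infty$ function on $[T_{j-1},T_j]$. On this interval its live rows are linearly independent and its other rows vanish.

The filtration $\mathbb F$ may contain extraneous noise that is absent from the filtration $\mathbb F^Y$ of the fundamentals. Within a period, gradients, volatilities and positions refer to live coordinates only. Let $\Sigma_D$ and $\Sigma_G$ be the live rows belonging to $D$ and $G$, and let $\Gamma$ be the orthogonal projection onto $\ker\Sigma_G$. The matrix

$$A=\Sigma_D\Gamma\Sigma_D^\top\succ0$$

is the covariance of demand news given fuel news.

A *price system* is a bounded continuous semimartingale $\Pi$ whose coordinate $\Pi_j(t)=\Pi(t,T_j)$ is constant after $T_j$. The spot prices are $S_j=\Pi(T_j,T_j)$.

### 2.1. Producer

Producer $p$ chooses a *schedule* $W_p=(W_{p,1},\dots,W_{p,n})$. The vector $W_{p,j}$ of its plant outputs at $T_j$ is $\mathcal F_{T_j}$-measurable, and $W_p$ takes values in a nonempty polytope $\mathcal W_p$. In [24] this polytope is given by capacity and ramping constraints for each plant $r$,

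$$0\le w^r_j\le \overline W^r_{max},\qquad \triangle \overline W^r_{min}\le w^r_{j+1}-w^r_j\le\triangle\overline W^r_{max}. \tag{2.2}$$

Let $q_p(w_p)\in\mathbb R^n$ list the total output at each date. The fuel and certificates required are a linear function $e_p(w_p)$, and other costs are a finite convex function $\gamma_p(w_p)$. The physical profit is

$$E_p=S\cdot q_p(W_p)-G_T\cdot e_p(W_p)-\gamma_p(W_p). \tag{2.3}$$

The costs of [24] correspond to $\gamma_p=0$.

### 2.2. Consumer

Consumer $c$ serves a share $p_c>0$ of demand at fixed tariffs $s_c\in\mathbb R^n$, where $\sum_cp_c=1$. Gaussian demand cannot always be met. The consumer may therefore leave an $\mathcal F_{T_j}$-measurable imbalance $p_cU_{c,j}$ at cost $p_ch(U_{c,j})$. The penalty $h:\mathbb R\to\mathbb R$ is convex, Lipschitz and not affine. The physical profit is

$$E_c=p_c\Big(s_c\cdot D_T-S\cdot(D_T-U_c)-\sum_jh(U_{c,j})\Big). \tag{2.4}$$

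For $h(u)=\Pi_{max}|u|$, demand is completely inelastic at all prices strictly between $-\Pi_{max}$ and $\Pi_{max}$.

### 2.3. Trading and preferences

Each player $k\in P\cup C$ holds predictable positions $V_k$ in power forwards and $F_k$ in fuel and emission forwards, such that $(V_k,F_k)$ is $(\Pi,G)$-integrable. The trading gain and total profit are

$$N_k(t)=\int_0^t(V_k\cdot d\Pi+F_k\cdot dG),\qquad X_k=E_k+N_k(T). \tag{2.5}$$

A strategy is *admissible* if $\sup_t|N_k(t)|$, and for consumers also $|U_c|$, has exponential moments of all orders. The player maximizes

$$\Psi_k(X_k)=-\lambda_k^{-1}\log\mathbb E\,e^{-\lambda_kX_k},\qquad\lambda_k>0. \tag{2.6}$$

For Gaussian profits this equals $\mathbb EX_k-\frac{\lambda_k}2\operatorname{Var}X_k$. In general its conditional version $M$ satisfies the mean-variance recursion $M_t=\mathbb E_t[X_k-\frac{\lambda_k}{2}(\langle M\rangle_T-\langle M\rangle_t)]$.

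### 2.4. The representative agent

Put $\lambda^{-1}=\sum_k\lambda_k^{-1}$, $s=\sum_cp_cs_c$ and $\mathcal W=\prod_p\mathcal W_p$. Let $q$, $e$ and $\gamma$ be the sums of $q_p$, $e_p$ and $\gamma_p$ over producers. The net cost of the system is

$$\Phi(w,y)=\gamma(w)+g\cdot e(w)+\sum_jh\big(x_j-q(w)_j\big)-s\cdot x. \tag{2.7}$$

A *history* $w_{<j}$ consists of the first $j-1$ dates of a point of $\mathcal W$. Set $v_{n+1}(T,w,y)=\Phi(w,y)$. For $j=n,\dots,1$, define $v_j(t,w_{<j},y)$ on $[T_{j-1},T_j]$ by

$$v_j(T_j,w_{<j},y)=\min_{w_j}v_{j+1}(T_j,w_{\le j},y), \tag{2.8}$$

$$\partial_tv_j+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2_yv_j)+\tfrac\lambda2\nabla_xv_j^\top A\nabla_xv_j=0. \tag{2.9}$$

The minimum is over those $w_j$ for which $w_{\le j}$ is a history, and we take the solution of (2.9) with bounded gradient.

A joint schedule $W$ is *greedy from $j$* if, for all $i\ge j$, $W_i$ attains the minimum in (2.8) at date $i$ and state $(W_{<i},Y_{T_i})$. It is *greedy* if this holds with $j=1$.

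## 3. Analysis of the model

**Definition 3.1.** A *competitive equilibrium* (CE) is a price system together with admissible strategies that maximize (2.6) for every player and satisfy

$$q(W)+\sum_cp_cU_c=D_T\ \text{ a.s.},\qquad\sum_kV_k=0\quad dt\times d\mathbb P\text{-a.e.} \tag{3.1}$$

**Definition 3.2.** A CE is *nondegenerate* if its prices and strategies are $\mathbb F^Y$-adapted and the instantaneous covariance matrix of the live coordinates of $(\Pi,G)$ is invertible $dt\times d\mathbb P$-a.e.

The invertibility is the dynamic counterpart of the assumption in [24] that no price is a linear combination of the others.

Call a probability $\mathbb Q\sim\mathbb P$ *regular* if $|\log d\mathbb Q/d\mathbb P|$ has all exponential moments and $G$ is a $\mathbb Q$-martingale. Put

$$I_t(\nu)=\tfrac12\int_t^T|\nu|^2dr,\qquad\Lambda_t(\nu)=\int_t^T\nu\cdot dB-I_t(\nu).$$

The *drift* $\nu$ of a regular measure is defined by $d\mathbb Q/d\mathbb P=e^{\Lambda_0(\nu)}$ and satisfies $\Gamma\nu=\nu$. Every bounded predictable $\nu$ with $\Gamma\nu=\nu$ is such a drift. By the Doob and Burkholder–Davis–Gundy inequalities, $I_0(\nu)$ has all moments for any regular measure.

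By Hölder's inequality, having all moments, or all exponential moments, means the same under every regular measure. In particular, an admissible gain that is a local martingale under a regular measure is a martingale. If $\nu,\nu'$ are the drifts of regular measures $\mathbb Q,\mathbb Q'$, Girsanov's theorem gives

$$\mathbb E_t^{\mathbb Q'}[\Lambda_t(\nu)-I_t(\nu')]=-\mathbb E_t^{\mathbb Q'}I_t(\nu-\nu'). \tag{3.2}$$

The letter $K$ denotes a positive constant that depends only on the data and may change from line to line.

### 3.1. Existence of solution

**Lemma 3.3.** The functions $v_j$ are well defined and continuous. They are convex in $(w,x)$, uniformly Lipschitz in $y$, and satisfy

$$\Big|v_j(t,w,y)-\sum_ih(x_i)+s\cdot x\Big|\le K(1+|g|). \tag{3.3}$$

For $t<T_j$ they are $C^\infty$ in $t$ and the live coordinates.

*Proof.* Since $\mathcal W$ is compact and $h$ is Lipschitz, $\Phi$ is continuous, convex in $(w,x)$, $L$-Lipschitz in $y$ for some $L$, and satisfies (3.3). The minimization (2.8) preserves these four properties. For continuity we use that the sections of a polytope vary continuously over its projection [13].

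Let $\phi=v_j(T_j,\cdot,\cdot)$ have the four properties. The nonlinear term of (2.9) equals

$$\sup_u\big(u^\top A\nabla_xv_j-\tfrac1{2\lambda}u^\top Au\big),$$

with maximizer $u=\lambda\nabla_xv_j$. Restrict the supremum to $|u|\le R$, where $R>\lambda L$. The nonlinearity is then globally Lipschitz. Picard iteration in Duhamel's formula and interior Schauder estimates [11] give a classical solution with bounded gradient that is continuous up to $T_j$. The verification theorem [10] identifies it as

$$\sup_{|u|\le R}\mathbb E\Big[\phi\Big(w,\ y+Y_{T_j}-Y_t+\Big(\int_t^{T_j}Au\,dr,\,0\Big)\Big)-\frac1{2\lambda}\int_t^{T_j}u^\top Au\,dr\Big], \tag{3.4}$$

where $u$ ranges over predictable processes. This expression inherits the four properties from $\phi$. In particular $|\nabla_xv_j|\le L$, so the restriction is inactive and (2.9) holds. Interior regularity gives smoothness. Any other solution with bounded gradient equals (3.4) for large $R$, so the solution is unique. ∎

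By continuity and measurable selection, any adapted history extends to a schedule that is greedy from the next date. The next lemma takes the place of a rank assumption.

**Lemma 3.4.** The Hessian $H=\nabla^2_{xx}v_j(t,w,y)$ is positive definite for all $t\in[T_{j-1},T_j)$, all histories $w$ and all $y$.

*Proof.* Fix $w$ and the expired coordinates. Let $\xi\neq0$ be a live demand direction and $\kappa=\xi^\top H\xi$. By convexity, $\kappa\ge0$. Differentiating (2.9) twice in the direction $\xi$ gives

$$\partial_t\kappa+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla_y^2\kappa)+\lambda\nabla_xv_j^\top A\nabla_x\kappa=-\lambda\,\xi^\top HAH\xi\le0.$$

If $\kappa(t_0,y_0)=0$, the strong maximum principle [11] gives $\kappa(t,\cdot)\equiv0$ for $t_0<t<T_j$. Then $v_j$ is affine along $\xi$. By (3.3), the convex function $\theta\mapsto\sum_ih(x_i+\theta\xi_i)$ stays within a bounded distance of an affine function, so it is affine. Each convex summand is then affine, which contradicts the assumption on $h$. ∎

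For a schedule $W$ and a constant vector $z$, define in period $j$

$$\nu^{W,z}(t)=\lambda\Gamma\Sigma_D^\top\nabla_xv_j(t,W_{<j},Y_t+z). \tag{3.5}$$

This is a bounded drift. Define also

$$\Delta_i^{W,z}=v_{i+1}(T_i,W_{\le i},Y_{T_i}+z)-v_i(T_i,W_{<i},Y_{T_i}+z)\ge0.$$

We omit $z$ when it is zero.

**Lemma 3.5.** There is a bounded predictable process $F^{W,z}$ such that, for $t\in[T_{j-1},T_j]$,

$$\Phi(W,Y_T+z)=v_j(t,W_{<j},Y_t+z)+\int_t^TF^{W,z}\cdot dG+\frac{\Lambda_t(\nu^{W,z})}\lambda+\sum_{i\ge j}\Delta_i^{W,z}. \tag{3.6}$$

For every regular $\mathbb Q'$ with drift $\nu'$,

$$\mathbb E_t^{\mathbb Q'}\Big[\Phi(W,Y_T+z)-\frac{I_t(\nu')}{\lambda}\Big]=v_j(t,W_{<j},Y_t+z)+\mathbb E_t^{\mathbb Q'}\Big[\sum_{i\ge j}\Delta_i^{W,z}-\frac{I_t(\nu^{W,z}-\nu')}\lambda\Big]. \tag{3.7}$$

*Proof.* Define $F^{W,z}$ by the orthogonal decomposition $\Sigma^\top\nabla_yv_j=\lambda^{-1}\nu^{W,z}+\Sigma_G^\top F^{W,z}$. By Itô's formula and (2.9), the process $v_j(t,W_{<j},Y_t+z)$ has $dt$-coefficient $-|\nu^{W,z}|^2/(2\lambda)$. Summing over periods gives (3.6), and (3.2) then gives (3.7). ∎

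Fix an $\mathbb F^Y$-adapted greedy schedule $W^*$. Put $\nu^*=\nu^{W^*}$, $F^*=F^{W^*}$ and $U^*=D_T-q(W^*)$, and let $\mathbb Q^*$ have drift $\nu^*$. For spot prices $S$, write

$$\pi_S(W)=S\cdot q(W)-G_T\cdot e(W)-\gamma(W),$$

$$b_S(U,U')=\sum_j\big(h(U'_j)-h(U_j)-S_j(U'_j-U_j)\big).$$

Note that $b_S(U,U')\ge0$ when $S_j\in\partial h(U_j)$ for all $j$. If $z=(\xi,0)$, $U=D_T-q(W)$ and $U'=D_T+\xi-q(W')$, then

$$\Phi(W',Y_T+z)-\Phi(W,Y_T)=(S-s)\cdot\xi+\pi_S(W)-\pi_S(W')+b_S(U,U'). \tag{3.8}$$

Call an adapted sequence $S$ *supporting* if $S_j\in\partial h(U^*_j)$ for all $j$ and $W^*$ maximizes $\mathbb E^{\mathbb Q^*}\pi_S(W)$ over schedules.

We use the following observation repeatedly. Two schedules that agree before date $j$ can be pasted along any event in $\mathcal F_t$, $t\le T_j$. A schedule that maximizes an expectation is therefore also optimal conditionally on $\mathcal F_t$, among schedules that agree with it before date $j$.

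**Lemma 3.6.** There is exactly one supporting sequence $S^*$. The process $\Pi^*(t)=\mathbb E_t^{\mathbb Q^*}S^*$ satisfies

$$\Pi^*(t,T_i)=s_i+\partial_{x_i}v_j(t,W^*_{<j},Y_t),\qquad T_{j-1}\le t<T_j\le T_i. \tag{3.9}$$

*Proof.* Let $W$ be a schedule and let $\mathbb Q^W$ have drift $\nu^W$. By (3.6) at $t=0$ and Jensen's inequality,

$$\mathbb E^{\mathbb Q^*}e^{\lambda(\Phi(W,Y_T)-\Phi(W^*,Y_T))}\ge\mathbb E^{\mathbb Q^W}e^{\lambda\int_0^T(F^W-F^*)\cdot dG}\ge1.$$

Apply this to $W^*+\varepsilon(W-W^*)$, use the convexity of $\Phi$, and let $\varepsilon\downarrow0$. It follows that $W^*$ minimizes $\mathbb E^{\mathbb Q^*}\Phi(W,Y_T)$.

On the Hilbert space of adapted sequences in $L^2(\mathbb Q^*)$, the functional $U\mapsto\mathbb E^{\mathbb Q^*}\sum_jh(U_j)$ is convex and continuous. Its subgradients at $U^*$ are the adapted $S$ with $S_j\in\partial h(U_j^*)$. The sum and chain rules for subdifferentials [7, Ch. I] now yield a supporting $S$.

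Let $S$ be any supporting sequence. Fix $t$ in period $j$ and $z=(\xi,0)$ with $\xi$ live. Let $W'$ agree with $W^*$ before date $j$ and be greedy from $j$ for the state $Y+z$. Apply (3.7) under $\mathbb Q^*$ to $(W',z)$ and to $(W^*,0)$, and then use (3.8):

$$\begin{aligned}v_j(t,W^*_{<j},Y_t+z)-v_j(t,W^*_{<j},Y_t)&\ge\mathbb E_t^{\mathbb Q^*}[\Phi(W',Y_T+z)-\Phi(W^*,Y_T)]\\&\ge(\mathbb E_t^{\mathbb Q^*}S-s)\cdot\xi.\end{aligned}$$

This holds almost surely for all rational $\xi$ at once. Since $v_j$ is differentiable, (3.9) follows. Martingales in a Brownian filtration are continuous, so letting $t\uparrow T_i$ determines $S_i$. ∎

**Theorem 3.7 (Existence).** There is a nondegenerate CE with prices $\Pi^*$, schedule $W^*$ and imbalances $U_c=U^*$. At these prices, every $\mathcal F_T^Y$-measurable claim with all exponential moments is a constant plus an admissible trading gain.

This CE is efficient. No dispatch, imbalances and admissible fuel trading compatible with (3.1), followed by state-contingent transfers with all exponential moments, give a larger value of $\sum_k\Psi_k$.

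*Proof.* The martingale $\Pi^*$ is bounded because $h$ is Lipschitz. By (3.9) it is $\mathbb F^Y$-adapted, and

$$d\Pi^*=\sigma^*(dB-\nu^*dt),\qquad\sigma^*=H\Sigma_D+\nabla^2_{xg}v_j\,\Sigma_G. \tag{3.10}$$

By Lemma 3.4, the rows of $\sigma^*$ and $\Sigma_G$ form a basis of the row space of $\Sigma$.

The drift $\nu^*$ is $\mathbb F^Y$-adapted and lies in that row space. For a claim $\eta$ as in the statement, martingale representation in $\mathbb F^Y$ gives

$$\mathbb E_t^{\mathbb Q^*}\eta-\mathbb E^{\mathbb Q^*}\eta=\int_0^t\vartheta\cdot(dB-\nu^*dr),$$

with $\vartheta$ in the row space. Thus $\vartheta=\sigma^{*\top}V+\Sigma_G^\top F$ for unique positions $V,F$. They replicate $\eta$ up to a constant, and are admissible by Doob's inequality.

By (3.6), the total profit after the fuel hedge $F^*$ is

$$X:=-\Phi(W^*,Y_T)+\int_0^TF^*\cdot dG=-v_1(0,Y_0)-\lambda^{-1}\Lambda_0(\nu^*).$$

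Let player $k$ replicate $\frac\lambda{\lambda_k}X-E_k$ up to a constant. Since $\sum_kE_k=-\Phi(W^*,Y_T)$, these claims sum to $\int_0^TF^*\cdot dG$. Uniqueness of the replicating positions gives $\sum_kV_k=0$, so (3.1) holds.

By construction, $e^{-\lambda_kX_k}$ is proportional to $d\mathbb Q^*/d\mathbb P$. For any profit $X_k'$ with all exponential moments, Jensen's inequality therefore gives

$$\Psi_k(X_k')\le\Psi_k(X_k)+\mathbb E^{\mathbb Q^*}[X'_k-X_k]. \tag{3.11}$$

Admissible gains have zero $\mathbb Q^*$-mean. Because $S^*$ is supporting and $\mathcal W$ is a product, each player's physical decision maximizes $\mathbb E^{\mathbb Q^*}E_k$. The last term in (3.11) is thus nonpositive for every admissible deviation, and we have a CE. Summing (3.11) over $k$ cancels any transfers and proves efficiency. ∎

**Corollary 3.8.** In period $j$, the live forward prices satisfy

$$d\Pi^*=-\lambda HA(\Pi^*-s)\,dt+H\,dD+\nabla^2_{xg}v_j\,dG, \tag{3.12}$$

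with $H$ symmetric and positive definite. If $\mathcal C=\sigma^*\Gamma\sigma^{*\top}$ is the covariance of power price changes given fuel price changes, the expected rate of price change is $-\lambda(\mathcal CA)^{1/2}(\Pi^*-s)$.

*Proof.* Insert (3.5) and (3.9) into (3.10). Since $\mathcal C=HAH$ and $HA$ has positive eigenvalues, $HA$ is the principal square root of $\mathcal CA$. ∎

Once the covariances are known, the risk premium thus requires no information about the plants. Moreover, the response of the price for $T_i$ to demand news about $T_l$ equals the response of the price for $T_l$ to demand news about $T_i$.

### 3.2. Uniqueness of solution

Consider now an arbitrary CE. Put $U=D_T-q(W)$, and let $\mathbb Q_k$ have density proportional to $e^{-\lambda_kX_k}$.

**Lemma 3.9.** Each $\mathbb Q_k$ is regular and makes $\Pi$ a martingale. Each $W_p$ maximizes $\mathbb E^{\mathbb Q_p}E_p$. Moreover, $S_j\in\partial h(U_{c,j})\cap\partial h(U_j)$ for all $c,j$, and $\sum_kE_k=-\Phi(W,Y_T)$.

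*Proof.* Admissible strategies form a convex set. On it the profit is concave and has all exponential moments. Differentiating along segments gives $\mathbb E^{\mathbb Q_k}[X_k'-X_k]\le0$ for every admissible deviation.

Adding bounded simple positions of either sign shows that $\Pi$ and $G$ are $\mathbb Q_k$-martingales. Changing $W_p$ gives the claim about producers. Changing $U_{c,j}$ by rational constants on events in $\mathcal F_{T_j}$ gives $S_j\in\partial h(U_{c,j})$.

The set $\{u:S_j\in\partial h(u)\}$ is an interval on which $h$ is affine, and $U_j=\sum_cp_cU_{c,j}$. Hence $S_j\in\partial h(U_j)$ and $h(U_j)=\sum_cp_ch(U_{c,j})$. Summing (2.3) and (2.4) completes the proof. ∎

Let $\nu_k$ be the drift of $\mathbb Q_k$ and $\sigma$ the volatility of $\Pi$. Then

$$d\Pi=\sigma(dB-\nu_kdt),\qquad\text{so }\sigma\nu_k\text{ does not depend on }k. \tag{3.13}$$

**Lemma 3.10.** Let $t\in[T_{j-1},T_j]$, and suppose that all $\nu_k$ coincide on $[t,T]$. Then $W$ is greedy from $j$, and $\nu_k=\nu^W$ on $[t,T]$. If $t=0$, prices and profits equal those of Theorem 3.7.

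*Proof.* Let $\tilde{\mathbb Q}$ be one of the $\mathbb Q_k$, with drift $\tilde\nu$. Then $\mathbb E_t^{\mathbb Q_k}=\mathbb E_t^{\tilde{\mathbb Q}}$ for all $k$, and $X_k+\lambda_k^{-1}\Lambda_t(\tilde\nu)$ is $\mathcal F_t$-measurable. Summing over $k$ and using (3.1) gives, for some $\mathcal F_t$-measurable $a$,

$$\Phi(W,Y_T)=a+\int_t^T\sum_kF_k\cdot dG+\lambda^{-1}\Lambda_t(\tilde\nu).$$

Write $v=v_j(t,W_{<j},Y_t)$. Taking conditional expectations under $\mathbb Q^W$ and using (3.2) and (3.7), we get

$$a=v+\mathbb E_t^{\mathbb Q^W}\Big[\sum_{i\ge j}\Delta^W_i+\lambda^{-1}I_t(\tilde\nu-\nu^W)\Big]\ge v.$$

Let $\hat W$ agree with $W$ before date $j$ and be greedy from $j$. Lemma 3.9 and (3.8) give $\mathbb E_t^{\tilde{\mathbb Q}}\Phi(W,Y_T)\le\mathbb E_t^{\tilde{\mathbb Q}}\Phi(\hat W,Y_T)$. Hence, by (3.7),

$$a=\mathbb E_t^{\tilde{\mathbb Q}}\big[\Phi(W,Y_T)-\lambda^{-1}I_t(\tilde\nu)\big]\le v-\lambda^{-1}\mathbb E_t^{\tilde{\mathbb Q}}I_t(\nu^{\hat W}-\tilde\nu)\le v.$$

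All these inequalities are therefore equalities, which proves the first claim.

If $t=0$, take $\hat W=W^*$. We obtain $\tilde{\mathbb Q}=\mathbb Q^*$ and, from (3.8),

$$b_S(U,U^*)=0,\qquad \mathbb E^{\mathbb Q^*}\pi_S(W^*)=\mathbb E^{\mathbb Q^*}\pi_S(W).$$

Thus $S$ is supporting, and $\Pi=\Pi^*$ by Lemma 3.6. The equality $\mathbb Q_k=\mathbb Q^*$ determines $X_k$ up to a constant. The constant is fixed because $\mathbb E^{\mathbb Q^*}X_k$ is the maximal value of $\mathbb E^{\mathbb Q^*}E_k$. ∎

**Theorem 3.11.** Every nondegenerate CE has the prices and profits of Theorem 3.7.

*Proof.* By $\mathbb F^Y$-adaptedness, the drifts $\nu_k$ and the rows of $\sigma$ lie in the row space of $\Sigma$. By invertibility of the covariance, the rows of $\sigma$ and $\Sigma_G$ form a basis of this space. By (3.13), each difference $\nu_k-\nu_{k'}$ is orthogonal to this basis, so it vanishes. Now apply Lemma 3.10. ∎

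It remains to consider equilibria in which forwards fail to span the fundamental risks. We exclude them under the following assumption.

**Assumption 3.12.** For some $\alpha>0$, each $\gamma_p-\frac\alpha2|\cdot|^2$ is convex. The penalty is $C^2$, $h''>0$, and $\log h''$ is Lipschitz.

An example is $\gamma_p=\varepsilon|w_p|^2$ and $h(u)=\Pi_{max}\sqrt{u^2+\varepsilon^2}$, for any $\varepsilon>0$. Under the assumption, $h''$ is bounded, because it is integrable and log-Lipschitz. By (2.8) and (3.4), $v_j-\frac\alpha2|w_{<j}|^2$ is convex in $w_{<j}$, so greedy choices are unique.

Fix $j$, a time $t\in[T_{j-1},T_j]$ and a history $w$. Consider the market started at time $t$ from $Y_t=y$ and $W_{<j}=w$. Lemmas 3.5 and 3.6 hold for it with the same proofs. Until the end of the next lemma, $W,\nu,\mathbb Q,U$ denote its greedy schedule, drift, measure and imbalance. Its spot prices are $S_i=h'(U_i)$, and $E_k$ denotes the physical profits with $U_c=U$. Define

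$$f_i(t,w,y)=\mathbb E^{\mathbb Q}S_i\quad(i\ge j),\qquad\psi_k(t,w,y)=\mathbb E^{\mathbb Q}\big[E_k+\lambda_k^{-1}I_t(\nu)\big].$$

By (3.7), $\sum_k\psi_k=-v_j$. For $t<T_j$ we have $f_i=s_i+\partial_{x_i}v_j$. Let $\Theta=\operatorname{diag}(h''(x_i))_{i\ge j}$.

**Lemma 3.13.** Let Assumption 3.12 hold. Uniformly in $t,w,y$, and for $z$ supported on the live coordinates of period $j$ with $|z|\le1$,

$$|f_i(y+z)-f_i(y)|\le Kh''(x_i)|z|,\qquad|\psi_k(y+z)-\psi_k(y)|\le K|z|. \tag{3.14}$$

For $t<T_j$ we also have $\|\Theta H^{-1}\|\le K$.

*Proof.* Primes refer to the market started from $y+z$, whose state is $Y+z$. Put $\delta W=W'-W$ and $\Xi=1+\sup_{r\ge t}|Y_r-y|$. The drifts are uniformly bounded, so each exponential moment of $\Xi$ is uniformly bounded under $\mathbb Q$ and $\mathbb Q'$.

*Step 1: schedules and measures.* Let $\mathrm{KL}(\mathbb Q|\mathbb Q')=\mathbb E^{\mathbb Q}I_t(\nu'-\nu)$ be the relative entropy. By (3.7),

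$$v_j(y+z)-v_j(y)=\lambda^{-1}\mathrm{KL}(\mathbb Q|\mathbb Q')+\mathbb E^{\mathbb Q}[\Phi(W',Y_T+z)-\Phi(W,Y_T)]. \tag{3.15}$$

Since $W$ maximizes a strongly concave functional,

$$\mathbb E^{\mathbb Q}[\pi_S(W)-\pi_S(W')]\ge\tfrac\alpha2\mathbb E^{\mathbb Q}|\delta W|^2.$$

Put $\varrho(\cdot)=\Phi(\cdot,Y_T+z)-\Phi(\cdot,Y_T)$. By (3.8) with zero shift, the last expectation in (3.15) is at least $\frac\alpha2\mathbb E^{\mathbb Q}|\delta W|^2+\mathbb E^{\mathbb Q}\varrho(W')$. Exchange the two markets and add the resulting inequalities:

$$\frac{\mathrm{KL}(\mathbb Q|\mathbb Q')+\mathrm{KL}(\mathbb Q'|\mathbb Q)}\lambda+\frac\alpha2(\mathbb E^{\mathbb Q}+\mathbb E^{\mathbb Q'})|\delta W|^2\le\mathbb E^{\mathbb Q'}\varrho(W)-\mathbb E^{\mathbb Q}\varrho(W').$$

We have $|\varrho|\le K|z|$ and $|\varrho(W)-\varrho(W')|\le K|z||\delta W|$. By Pinsker's inequality, the right side is at most $K|z|$ times the square root of the left side. Hence

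$$\mathrm{KL}(\mathbb Q|\mathbb Q')+(\mathbb E^{\mathbb Q}+\mathbb E^{\mathbb Q'})|\delta W|^2\le K|z|^2. \tag{3.16}$$

The squared Hellinger distance is bounded by the relative entropy. By Cauchy–Schwarz, every square-integrable $\eta$ therefore satisfies

$$|\mathbb E^{\mathbb Q'}\eta-\mathbb E^{\mathbb Q}\eta|\le K|z|\big(\mathbb E^{\mathbb Q}\eta^2+\mathbb E^{\mathbb Q'}\eta^2\big)^{1/2}. \tag{3.17}$$

*Step 2: prices.* Both $U_i$ and $U_i'$ lie within $K\Xi$ of $x_i$. As $\log h''$ is Lipschitz,

$$|S_i-h'(x_i)|\le h''(x_i)e^{K\Xi},\qquad|S_i'-S_i|\le h''(x_i)e^{K\Xi}(|z|+|\delta W|).$$

Write

$$f_i(y+z)-f_i(y)=\mathbb E^{\mathbb Q'}[S_i'-S_i]+(\mathbb E^{\mathbb Q'}-\mathbb E^{\mathbb Q})[S_i-h'(x_i)].$$

The first bound in (3.14) follows from (3.16) and (3.17).

*Step 3: profits.* Since $\lambda^{-1}\mathbb E^{\mathbb Q}I_t(\nu)=-v_j-\sum_k\mathbb E^{\mathbb Q}E_k$, it suffices to show that each $\mathbb E^{\mathbb Q}E_k$ is Lipschitz.

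For a consumer, $E_c=p_c(s_c\cdot D_T-S\cdot q(W)-\sum_ih(U_i))$ lies within $K\Xi$ of a constant, and $|E_c'-E_c|\le K(|z|+|\delta W|)$. So (3.16) and (3.17) apply.

For a producer and $j-1\le i\le n$, put

$$m_i=\min\{g\cdot e_p(\tilde w):\tilde w\in\mathcal W_p,\ \tilde w_{\le i}=W_{p,\le i}\}.$$

Then $m_{j-1}$ is constant, $m_i$ is nondecreasing in $i$, and $m_n=g\cdot e_p(W_p)$. The physical profit of any schedule $\tilde W_p$ lies within $K\Xi$ of $-g\cdot e_p(\tilde W_p)$. Compare $W_p$, conditionally on $\mathcal F_{T_i}$, with a measurable minimizer in the definition of $m_{i-1}$. Optimality gives

$$m_i\le\mathbb E^{\mathbb Q}_{T_i}m_n\le m_{i-1}+K\mathbb E_{T_i}^{\mathbb Q}\Xi\le m_{i-1}+K\Xi.$$

Hence $|E_p+m_{j-1}|\le K\Xi$. The schedule $W_p$ is also feasible in the primed market, and $|S'-S|\le K(|z|+|\delta W|)$. By optimality of $W_p'$, (3.16) and (3.17),

$$\mathbb E^{\mathbb Q'}E_p'\ge\mathbb E^{\mathbb Q'}E_p-K|z|\ge\mathbb E^{\mathbb Q}E_p-K|z|.$$

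The reverse bound follows by symmetry.

*Step 4: the Hessian.* Let $t<T_j$ and $z=(\xi,0)$. By (3.15) and (3.8),

$$v_j(y+z)-v_j(y)-\nabla_xv_j\cdot\xi\ge\frac12\mathbb E^{\mathbb Q}\Big[\alpha|\delta W|^2+e^{-K\Xi}\sum_{i\ge j}h''(x_i)\big(\xi_i-q(\delta W)_i\big)^2\Big].$$

Since $h''$ is bounded and $\xi_i^2\le2(\xi_i-q(\delta W)_i)^2+K|\delta W|^2$, the right side is at least $K^{-1}\xi^\top\Theta\xi$. Thus $H\succeq K^{-1}\Theta$, and $\det(H\Theta^{-1})$ is bounded away from zero. By (3.14), the entries of $H\Theta^{-1}$ are bounded. Cramer's rule now bounds its inverse $\Theta H^{-1}$. ∎

We also need a standard type of estimate for backward equations. On an interval $[t_0,t_1]$ of length at most one, put

$$\|\varphi\|_*^2=\sup_{t_0\le t\le t_1}\operatorname*{ess\,sup}\mathbb E_t\int_t^{t_1}|\varphi|^2dr.$$

**Lemma 3.14.** Let $Z$ be bounded, with $Z_{t_1}=0$ and $dZ=\rho\cdot dB+\beta\,dt$. Suppose that $|\beta|\le a(|Z|+|\rho|+|\varphi|)$, where $\|a\|_*\le1/6$ and $\|\varphi\|_*<\infty$. Then

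$$\|Z\|_\infty+\|\rho\|_*\le6\|a\|_*\|\varphi\|_*.$$

*Proof.* Apply Itô's formula to $Z^2$ up to a localizing time $\theta$. The quantity $\ell=\mathbb E_t\int_t^\theta|\rho|^2dr$ satisfies

$$\ell\le\|Z\|_\infty^2+2\|Z\|_\infty\|a\|_*\big(\|Z\|_\infty+\sqrt\ell+\|\varphi\|_*\big).$$

Hence $\|\rho\|_*$ and $b=\sup_t\operatorname*{ess\,sup}\mathbb E_t\int_t^{t_1}|\beta|dr$ are finite. From $Z_t=-\mathbb E_t\int_t^{t_1}\beta\,dr$ we get $\|Z\|_\infty\le b$, and Itô's formula then gives $\|\rho\|_*^2\le2b^2$. Therefore $b\le\|a\|_*(3b+\|\varphi\|_*)$, so $b\le2\|a\|_*\|\varphi\|_*$. The claim follows. ∎

**Theorem 3.15 (Uniqueness).** Under Assumption 3.12, the CE of Theorem 3.7 is the only CE. Prices, schedules, imbalances and positions in live contracts are unique up to null sets.

*Proof.* Take any CE. We show by backward induction over periods that all $\nu_k$ coincide. Suppose that they coincide on $[T_j,T]$, which is vacuous for $j=n$. By Lemma 3.10, $W$ is greedy from $j$ and $\nu_k=\bar\nu:=\nu^W$ on $[T_j,T]$. Since $h$ is smooth and strictly convex, Lemma 3.9 gives $U_c=U$ and $S_i=h'(U_i)$.

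*Step 1: comparison processes.* On $[T_{j-1},T_j]$, define

$$R_k(t)=\mathbb E_t^{\mathbb Q_k}\big[E_k+\lambda_k^{-1}I_t(\nu_k)\big].$$

Then

$$dR_k=\zeta_k\cdot(dB-\nu_kdt)-\tfrac1{2\lambda_k}|\nu_k|^2dt, \tag{3.18}$$

where $\int|\zeta_k|^2dt$ has all moments. Since $E_k=\text{const}-\lambda_k^{-1}\Lambda_0(\nu_k)-N_k(T)$,

$$\zeta_k+\lambda_k^{-1}\nu_k+\sigma^\top V_k+\Sigma_G^\top F_k=0. \tag{3.19}$$

Define $\bar R_k$ in the same way, with $(\mathbb Q^W,\bar\nu)$ in place of $(\mathbb Q_k,\nu_k)$, and put $\bar\Pi(t)=\mathbb E_t^{\mathbb Q^W}S$. Greedy choices are unique and $Y$ has independent increments, so

$$\bar R_k(t)=\psi_k(t,W_{<j},Y_t),\qquad\bar\Pi_i(t)=f_i(t,W_{<j},Y_t).$$

For $t<T_j$, $\psi_k$ is the Feynman–Kac solution of a uniformly parabolic linear equation with Lipschitz terminal value and bounded smooth drift and source. It is therefore smooth, and $\bar R_k$ satisfies the analogue of (3.18) with $\bar\zeta_k=\Sigma^\top\nabla_y\psi_k$. The volatility $\bar\sigma$ of $\bar\Pi$ has the form (3.10). By Lemma 3.13,

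$$|\bar\zeta_k|\le K,\qquad|\bar\sigma_i|\le Kh''(D_i).$$

Put $\bar V_k=-H^{-1}\big(\nabla_x\psi_k+\frac\lambda{\lambda_k}\nabla_xv_j\big)$. From $\sum_k\psi_k=-v_j$, Lemma 3.13 and (3.5), respectively, we obtain

$$\sum_k\bar V_k=0,\qquad|\bar V_{k,i}|\le\frac K{h''(D_i)},\qquad\Gamma\big(\bar\zeta_k+\lambda_k^{-1}\bar\nu+\bar\sigma^\top\bar V_k\big)=0.$$

*Step 2: eliminating the unknown positions.* Write $\delta$ for an equilibrium quantity minus its barred counterpart. Subtracting the last identity from the projection of (3.19) gives

$$\Gamma\big(\delta\zeta_k+\lambda_k^{-1}\delta\nu_k+\delta\sigma^\top\bar V_k+\sigma^\top\delta V_k\big)=0.$$

Take the inner product with $\delta\nu_k=\Gamma\delta\nu_k$ and sum over $k$. The last term disappears, because $\sigma\,\delta\nu_k$ does not depend on $k$ and $\sum_k\delta V_k=0$. By Cauchy–Schwarz,

$$\sum_k|\delta\nu_k|^2\le K\Big(\sum_k|\delta\zeta_k|^2+\sum_{i\ge j}\frac{|\delta\sigma_i|^2}{h''(D_i)^2}\Big). \tag{3.20}$$

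This holds whatever the rank of $\sigma$.

*Step 3: an a priori bound.* Suppose that all $\delta\nu_k$ vanish on $[t_1,T]$ for some $t_1\in(T_{j-1},T_j]$, as they do for $t_1=T_j$. Then $\delta R_k(t_1)=0$ and $\delta\Pi(t_1)=0$. We work on $[t_0,t_1]$, where $t_0=\max(T_{j-1},t_1-\tau)$ and $\tau\le1$ will be small.

By (3.18) and the boundedness of $\bar\zeta_k$ and $\bar\nu$,

$$\delta R_k(t)=\mathbb E_t^{\mathbb Q_k}\int_t^{t_1}\Big(\bar\zeta_k\cdot\delta\nu_k+\frac{|\nu_k|^2-|\bar\nu|^2}{2\lambda_k}\Big)dr\ge-K\tau.$$

Under $\mathbb P$, the $dt$-coefficient of $R_k$ is $|\nu_k|^2/(2\lambda_k)+V_k\cdot\sigma\nu_k$, by (3.19). The second terms sum to zero over $k$. The $dt$-coefficients of the $\bar R_k$ are bounded, so

$$\sum_k\delta R_k(t)+\mathbb E_t\int_t^{t_1}\sum_k\frac{|\nu_k|^2}{2\lambda_k}\,dr\le K\tau.$$

The two inequalities together give

$$|\delta R_k|\le K\tau,\qquad\|\nu_k\|_*^2\le K\tau. \tag{3.21}$$

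*Step 4: the volatilities of the $R_k$.* By (3.18), the $dt$-coefficient of $\delta R_k$ is bounded in absolute value by $K(1+|\nu_k|)(|\delta\zeta_k|+|\delta\nu_k|)$. For small $\tau$, (3.21) and Lemma 3.14 yield

$$\|\delta\zeta_k\|_*\le K\sqrt\tau\,\|\delta\nu_k\|_*.$$

*Step 5: the price volatility.* Fix a player $k$ and an index $i\ge j$. Let $\chi$ be the convolution of $1/h''$ with a smooth, compactly supported probability density. Then

$$K^{-1}\le\chi h''\le K,\qquad|\chi'|+|\chi''|\le K\chi.$$

Put $Z=\chi(D_i)\,\delta\Pi_i$. We first show that $Z$ is bounded.

Let $L$ be the stochastic exponential of $\int\nu_k\cdot dB$ over $[t,t_1]$. Iterated conditioning gives $\mathbb E_t(\int_t^{t_1}|\nu_k|^2dr)^m\le m!\,\|\nu_k\|_*^{2m}$ for every integer $m\ge1$. For small $\tau$, Cauchy–Schwarz and (3.21) therefore give

$$\mathbb E_tL^2\le\Big(\mathbb E_t\exp\Big(6\int_t^{t_1}|\nu_k|^2dr\Big)\Big)^{1/2}\le2.$$

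Since $\delta\Pi_i(t)=\mathbb E_t[L(\bar\Pi_i(t_1)-\bar\Pi_i(t))]$, it follows that

$$|\delta\Pi_i(t)|^2\le K\,\mathbb E_t\int_t^{t_1}h''(D_i(r))^2dr\le Kh''(D_i(t))^2.$$

So $Z$ is bounded. Next,

$$d\,\delta\Pi_i=\delta\sigma_i\cdot dB-(\delta\sigma_i\cdot\nu_k+\bar\sigma_i\cdot\delta\nu_k)\,dt,$$

and $|\chi(D_i)\bar\sigma_i|\le K$. Itô's formula gives $dZ=\rho\cdot dB+\beta\,dt$ with

$$|\rho-\chi(D_i)\delta\sigma_i|\le K|Z|,\qquad|\beta|\le K(1+|\nu_k|)(|Z|+|\rho|+|\delta\nu_k|).$$

By Lemma 3.14, for small $\tau$,

$$\|\delta\sigma_i/h''(D_i)\|_*\le K\sqrt\tau\,\|\delta\nu_k\|_*.$$

*Step 6: conclusion.* Inserting Steps 4 and 5 into (3.20), we get

$$\sum_k\|\delta\nu_k\|_*^2\le K\tau\sum_k\|\delta\nu_k\|_*^2.$$

The sum is finite by (3.21). It therefore vanishes once $\tau$ is below a threshold that depends only on the data. Finitely many such intervals cover period $j$, which completes the induction.

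By Lemma 3.10 with $t=0$, prices and profits are those of Theorem 3.7 and $W$ is greedy. Thus $W=W^*$ and $U_c=U^*$. The gains $N_k(T)=X_k-E_k$ are then determined, and so are the positions that replicate them. ∎

### 3.3. Linear costs

When $\gamma_p=0$ and $h(u)=\Pi_{max}|u|$, Theorems 3.7 and 3.11 apply but Assumption 3.12 fails. We do not know whether this market has equilibria outside Definition 3.2. The next result shows that strongly convex approximations, such as the example after Assumption 3.12, can select only the prices $\Pi^*$.

**Proposition 3.16.** Consider any market of Section 2. Replace its costs and penalty by $(\gamma_p^\varepsilon,h^\varepsilon)$ satisfying Assumption 3.12, and suppose that $d_\varepsilon:=\sup_{w\in\mathcal W,\,y}|\Phi^\varepsilon-\Phi|\to0$. Then the unique equilibrium prices satisfy $\Pi^\varepsilon(t,T_i)\to\Pi^*(t,T_i)$ in probability for every $t<T_i$.

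*Proof.* Let $\mathbb Q^\varepsilon$ and $\nu^\varepsilon$ be the pricing measure and drift of the perturbed market. By (2.8) and (3.4), $|v_1^\varepsilon-v_1|\le d_\varepsilon$.

Let $t$ lie in period $j\le i$, and let $\theta\ge0$. Take $z=(\xi,0)$, where $\xi_i=\pm\theta$ has the sign of $\Pi_i^\varepsilon(t)-\Pi_i^*(t)$ and the other entries vanish. Let $W'$ agree with $W^*$ before date $j$ and be greedy from $j$ for $Y+z$ in the original market. Put

$$\Delta=v_j(t,W^*_{<j},Y_t+z)-v_j(t,W^*_{<j},Y_t).$$

As $z$ is $\mathcal F_t$-measurable and takes at most two values, (3.6) applies to it from time $t$ on. Combining this with (3.6) for $W^*$ gives, for a bounded position $F'$ and a bounded drift $\nu'$,

$$\Phi(W',Y_T+z)=v_1(0,Y_0)+\Delta+\int_0^TF'\cdot dG+\lambda^{-1}\Lambda_0(\nu').$$

Take expectations under $\mathbb Q^\varepsilon$ and use (3.2). Then compare with the greedy schedule of the perturbed market, using (3.7) and (3.8) in that market. This yields

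$$\mathbb E^{\mathbb Q^\varepsilon}\big[(\Pi^\varepsilon_i(t)-s_i)\xi_i+\lambda^{-1}I_0(\nu'-\nu^\varepsilon)\big]\le2d_\varepsilon+\mathbb E^{\mathbb Q^\varepsilon}\Delta. \tag{3.22}$$

For $\theta=0$ and $W'=W^*$, this reads $\mathrm{KL}(\mathbb Q^\varepsilon|\mathbb Q^*)\le2\lambda d_\varepsilon$. Hence $\mathbb Q^\varepsilon\to\mathbb Q^*$ in total variation.

For $\theta>0$, (3.22) and (3.9) give

$$\mathbb E^{\mathbb Q^\varepsilon}|\Pi_i^\varepsilon(t)-\Pi_i^*(t)|\le2d_\varepsilon/\theta+\mathbb E^{\mathbb Q^\varepsilon}o_\theta,$$

where $o_\theta$ is the oscillation of $\partial_{x_i}v_j(t,W^*_{<j},\cdot)$ over shifts of $Y_t$ by at most $\theta$ in the coordinate $x_i$. The variable $o_\theta$ is bounded, does not depend on $\varepsilon$, and tends to zero with $\theta$. Let $\varepsilon\to0$ and then $\theta\to0$. ∎

## 4. Conclusions

With Gaussian forecasts, exponential utility and continuous unrestricted trading, ordinary forward contracts suffice for efficient risk sharing in a power market with ramping constraints. The covariance of power prices, which is an input in [24], is determined by the second derivatives of the value function (2.8)–(2.9). For all convex costs, prices are unique among nondegenerate equilibria. Under Assumption 3.12 the equilibrium is unique outright. Whether exactly linear costs admit further equilibria remains open.
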